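# Exact Minibatch Metropolis-Hastings with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minibatch Metropolis-Hastings (MH) methods read part of the data at each step and still preserve the target distribution. Zhang, Cooper and De Sa showed that keeping a fixed fraction $\kappa$ of the spectral gap of MH takes a batch size of order $L^2+L$, where $L$ is an a priori bound on the energy difference. They left open the dependence on $\kappa$, the constant, and whether stateful methods can do better. We show that the optimal long-run batch size is of order $\kappa L+\frac{\kappa}{1-\kappa}L^2$ for all $\kappa$ and $L$, and is asymptotic to $\frac{\kappa}{4(1-\kappa)}L^2$ as $L/(1-\kappa)\to\infty$. The upper bound comes from a new stateless method, *WeirMH*, which also replaces $L^2$ by the subsampling variance without knowing that variance. The quadratic lower bound holds, with the same constant, for methods with unlimited memory.

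## 1 Introduction

Bayesian inference from $N$ conditionally independent observations leads to a posterior
$$\pi(\theta)\propto\exp\Big(-\sum_{i=1}^N U_i(\theta)\Big),$$
with one energy function $U_i$ per observation. Metropolis-Hastings samples from $\pi$ by drawing $\theta'\sim q(\cdot|\theta)$ and moving there with probability $1\wedge e^x$, where
$$x=h+\sum_{i=1}^N\Delta_i,\qquad \Delta_i=U_i(\theta)-U_i(\theta'),\qquad h=\log\frac{q(\theta|\theta')}{q(\theta'|\theta)}.$$
Computing $x$ takes a pass over the data. An *exact minibatch* method evaluates only some of the $\Delta_i$ and keeps $\pi$ stationary, at the price of slower convergence.

Zhang, Cooper and De Sa [1] quantified this price. Suppose the $|\Delta_i|$ have known bounds that sum to $L$. Their method, TunaMH, keeps a fraction $\kappa$ of the spectral gap with expected batch size
$$\frac{4L^2}{(1-\kappa)\log(1/\kappa)}+L .$$
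They also proved that every stateless method needs $\zeta\kappa(L^2+L)$, for a small constant $\zeta$. The ratio of these bounds diverges both as $\kappa\to0$ and as $\kappa\to1$.

In this paper we close the gap. The optimal batch size is governed by two quantities,
$$V=\frac{\kappa\,\sigma^2}{4(1-\kappa)},\qquad R=\kappa L\log\Big(2+\frac{1\wedge L}{1-\kappa}\Big),\tag{1}$$
where $\sigma^2\le L^2$ is the variance of a one-point estimate of $x$. Our contributions are as follows.

- We construct WeirMH, an exact stateless method with gap ratio at least $\kappa$ and long-run batch size $(1+\varepsilon)V+O_\varepsilon(R)$. It uses the same assumption as TunaMH and is not told $\sigma$ (Section 3).
- We prove that $V$ is a lower bound even for stateful methods, and that $R/6$ is a lower bound for stateless ones. This determines the stateless optimum up to universal constants for all $\kappa$, $L$ and $\sigma$, and to first order whenever $V\gg R$ (Section 4).
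- We show that no sharper analysis of TunaMH could reach this optimum. As $\kappa\to1$, TunaMH loses a factor of order $1/(1-\kappa)$ (Section 5).

## 2 Preliminaries and Limits of Prior Minibatch MH Results

We work under the assumption of [1, 2].

**Assumption 1.** There are constants $c_i>0$ with sum $C$, and a symmetric function $M\ge0$, such that $|U_i(\theta)-U_i(\theta')|\le c_iM(\theta,\theta')$ for all $i,\theta,\theta'$.

For a proposed transition, put $L=CM(\theta,\theta')$. A *sample* is an independent copy of
$$Y=h+C\Delta_I/c_I,\qquad \mathbf P(I=i)=c_i/C .$$
It costs one evaluation of an energy difference, and
$$\mathbf EY=x,\qquad |Y-h|\le L,\qquad \sigma^2:=\operatorname{Var}Y\le L^2.$$
Reversing the transition replaces $Y$ by $-Y$. Proposals with $q(\theta|\theta')=0$ are rejected at no cost.

As in [1], a *stateless method* decides whether to accept by calling a randomized subroutine. The subroutine receives $N$, $h$, the $c_i$ and $M(\theta,\theta')$, and may query the $\Delta_i$ adaptively. We write $a(\theta,\theta')$ for its acceptance probability and $B(\theta,\theta')$ for its expected number of queries.

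The spectral gap of a stationary chain is
$$\inf_f\ \tfrac12\mathbf E\big[(f(\theta_1)-f(\theta_0))^2\big]\big/\operatorname{Var}_\pi f ,$$
and $\gamma$ denotes the gap of standard MH.

**Definition 1.** For $0<\kappa<1$, a stateless method is *$\kappa$-efficient* if, on every problem satisfying Assumption 1, it preserves $\pi$ and has spectral gap at least $\kappa\gamma$.

### 2.1 The Long-Run Batch Size

In equilibrium, the transitions $\theta\to\theta'$ and $\theta'\to\theta$ are proposed in the ratio $1:e^x$. We therefore define the *long-run batch size* of the pair by
$$\bar B(\theta,\theta')=\frac{B(\theta,\theta')+e^xB(\theta',\theta)}{1+e^x}.$$
Exchanging $\theta$ and $\theta'$ in the second term shows that $\bar B$ and $B$ have the same mean under $\pi(\theta)q(\theta'|\theta)$. That mean is the cost per step of the stationary chain. Our sharp constant concerns $\bar B$. For $B$ we determine the leading constant to within a factor of two.

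### 2.2 Existing Methods and Bounds

**TunaMH and its refinements.** Yuan and Wang [3] sharpen the analysis of TunaMH. They bound its gap ratio below by $e^{-1/e-1/(2\chi)}$ at batch size $\chi L^2+L$. Prado, Nemeth and Sherlock [4] optimize the Poisson rates within a family of TunaMH-like tests and, like Cornish et al. [2], use control variates. These works do not identify the optimum over all acceptance rules.

**Bernoulli factories** implement Barker's rule [5] and generalizations of it [6] without evaluating the target. Stumpf-Fétizon and Gonçalves [7] obtain polynomial cost in the data size for Barker's rule, whose guaranteed gap ratio is $1/2$.

**Lower bounds.** Johndrow, Pillai and Smith [8] give nearly linear lower bounds, in $N$, on the total cost of broad classes of subsampling chains, including chains with auxiliary variables. Their results concern statistical models as $N$ grows and do not give the per-step trade-off in $\kappa$ and $L$.

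## 3 WeirMH: Variance-Adaptive Exact MH

WeirMH makes its decision by simulating a particle on a line. The particle starts at $0$ and moves at unit speed, initially to the right. The proposal is accepted if the particle reaches $1$ before it reaches a barrier on the left.

The particle turns right at rate $p_+$ and left at rate $p_-$. Detailed balance holds for any barrier, provided that $p_+-p_-=x$. The depth of the barrier then controls $\kappa$.

The obvious rates $p_\pm=\mathbf E(\pm Y)^+$ make the particle turn too often. We use instead the mean overflow and mean underflow of a reservoir of capacity $b$ that is fed by the samples. Their difference is still exactly $x$, but most of the noise cancels inside the reservoir. The following clocks ring at these rates.

> **Algorithm 1: the $v$-clock, for $v\in\{+1,-1\}$.** At each point of a Poisson process of rate $\ell$, run an independent trial, which takes no clock time.
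>
> 1. Draw $z$ uniformly from $(0,\ell)$ and draw a sample $Y$. If $z\ge vY$, end the trial.
> 2. While $0<z\le b$, draw a fresh sample $Y'$ and set $z\leftarrow z+vY'$.
> 3. Ring if $z>b$.

Given $\kappa$ and a tolerance $0<\eta\le1/10$, set
$$\ell=2L,\qquad b=\ell/\eta,\qquad m=1\wedge\ell,\qquad K=2+\frac{2m}{\eta^2(1-\kappa)},$$
$$\kappa_1=\kappa+\eta(1-\kappa),\qquad \kappa_2=\kappa_1-\eta^2(1-\kappa),\qquad w=\frac{\kappa_1}{1-\kappa_1}.$$

> **Algorithm 2: the WeirMH decision.**
>
> 1. If $h\ge L$, accept with probability $\kappa$ and otherwise reject.
> 2. Else if $h\le-L$, reject with probability $1-\kappa e^{h+L}$. If the proposal survives, draw $\mathrm{Poisson}(2L)$ samples and let each sample $Y$ veto with probability $(h+L-Y)/(2L)$. Accept if and only if there is no veto.
> 3. Else reject with probability $1-\kappa/\kappa_2$. If the proposal survives, run the following two parts together.
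>    - **Particle.** Start at $0$ with velocity $v=+1$. While the velocity is $v$, run the $(-v)$-clock, and reverse direction when it rings. Accept on reaching $1$. Reject on reaching $-w$.
>    - **Guard.** Mark the negative half-line by an independent Poisson process of rate $\ell$, and set $\Lambda_+=\Lambda_-=1$. On the particle's first visit to each mark, draw a sample $Y$ and set $\Lambda_\pm\leftarrow\Lambda_\pm(1\pm Y/b)$. Reject if $\max(\Lambda_+,\Lambda_-)\ge K$.

The guard ends a long leftward excursion once there is evidence that $|x|$ is not small. It treats $Y$ and $-Y$ alike, so it does not disturb detailed balance.

**Theorem 1.** *Under Assumption 1, WeirMH is reversible with respect to $\pi$ and satisfies $a(\theta,\theta')\ge\kappa(1\wedge e^x)$. In particular, it is $\kappa$-efficient. For every transition, with $V$ and $R$ given by (1) at that transition's own $L$ and $\sigma$,*
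$$\bar B\le(1+20\eta)V+13\eta^{-3}R,\qquad B\le2(1+20\eta)V+13\eta^{-3}R .$$

The proof is in Appendix A. We have not optimized the coefficient of $R$.

Several ingredients are classical. The particle is the telegraph process [9], and the rates $\mathbf E(\pm Y)^+$ are those of the subsampled Zig-Zag sampler [10]. Huber [11] uses gambler's ruin walks in Bernoulli factories. The clocks rest on Siegmund's duality between absorbed and reflected walks [12], and we bound their cost by Kingman's second-moment argument [13]. The guard is a two-sided betting test, as in [14].

## 4 Optimal Exact Minibatch MH, With and Without State

Zhang et al. [1] suggest that stateful methods might escape their lower bound. We show that memory does not improve the quadratic term, even by a constant factor.

A *stateful method* runs the same propose-and-decide loop, but its subroutine keeps unlimited memory between calls. The initial state and initial memory may have any law. A query returns either one $\Delta_i$ for the current transition, or one value $U_i(\vartheta)$ at any state $\vartheta$ encountered so far.

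As in the stateless model, the subroutine is not shown the coordinates of states. It refers to them by the step at which they appeared. Some restriction of this kind is needed for a bound on a single problem, since otherwise the method could have that problem's energies built in.

Such a method need not be Markov or reversible, so we state its guarantee through ergodic averages. We require that, for every bounded $f$,
$$\limsup_{T\to\infty}\ T\,\mathbf E\Big[\Big(\frac1T\sum_{t=1}^Tf(\theta_t)-\mathbf E_\pi f\Big)^2\Big]\le\Big(\frac2{\kappa\gamma}-1\Big)\operatorname{Var}_\pi f .\tag{2}$$
Condition (2) holds whenever state and memory together form a stationary reversible chain with $\theta$-marginal $\pi$ and gap at least $\kappa\gamma$. In that case the limit is the integral of $(1+\lambda)/(1-\lambda)$ against the spectral measure of $f-\mathbf E_\pi f$ [15], and that measure is supported on $\lambda\le1-\kappa\gamma$.

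**Theorem 2.** *Let $0<\kappa<1$, $0<\sigma\le L$ and $\varepsilon>0$. There is a problem satisfying Assumption 1, on which every proposed transition has $CM=L$ and variance at most $\sigma^2$, with the following property. If a stateful method satisfies (2) on this problem and makes $B_{1:T}$ queries in its first $T$ steps, then*
$$\liminf_{T\to\infty}\frac{\mathbf EB_{1:T}}T\ge\frac{\kappa\,\sigma^2}{4(1-\kappa)}-\varepsilon .$$

The proof (Appendix B) studies the time spent at each freshly proposed state. Exactness forces this time to correlate with the state's energy, while (2) limits its variance. A method can meet both demands only by reading enough data. The last step is an information inequality in the style of Wolfowitz [16] and of O'Donnell and Servedio [17].

We can now state the optimal trade-off. For a stateless method, take the supremum of $\bar B$ over all $N$ and all transitions with $CM=L$ and variance at most $\sigma^2$. Let $B^*(\kappa,L,\sigma)$ be the infimum of this quantity over $\kappa$-efficient methods.

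**Theorem 3.** *For all $0<\kappa<1$, $L>0$, $0\le\sigma\le L$ and $0<\eta\le1/10$,*
$$\max\{V,\ R/6\}\ \le\ B^*(\kappa,L,\sigma)\ \le\ (1+20\eta)V+13\eta^{-3}R .$$
*Hence $B^*=\Theta(V+R)$ with universal constants, and $B^*/V\to1$ whenever $V/R\to\infty$.*

The proof is in Appendix C. It shows that the logarithm in $R$ is needed even when $\sigma=0$: before rejecting, a method must rule out a small group of unseen points that favor the proposal. Taking $\sigma=L$ gives the setting of [1] (Appendix D).

**Corollary 1.** *Uniformly in $\kappa$ and $L=CM$,*
$$B^*(\kappa,L,L)=\Theta\Big(\frac{\kappa}{1-\kappa}C^2M^2+\kappa\,CM\Big).$$
*As $CM/(1-\kappa)\to\infty$,*
$$B^*(\kappa,L,L)=(1+o(1))\,\frac{\kappa}{4(1-\kappa)}\,C^2M^2 .$$

## 5 Comparison with TunaMH

**Worst case.** TunaMH has batch size $\chi L^2+L$. Appendix E shows that it can be $\kappa$-efficient only if
$$\chi\ge\frac1{4\,\Phi^{-1}(1-\kappa/2)^2},\tag{3}$$
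where $\Phi$ is the standard normal distribution function. As $\kappa\to1$, the right side is asymptotic to $1/(2\pi(1-\kappa)^2)$, whereas the optimal coefficient is asymptotic to $1/(4(1-\kappa))$.

*Table 1: Coefficient of $L^2$ in the long-run batch size as $L\to\infty$.*

| | $\kappa=0.5$ | $\kappa=0.9$ | $\kappa=0.99$ |
|---|---|---|---|
| TunaMH, setting prescribed in [1] | 11.5 | 380 | 39,800 |
| TunaMH, necessary by (3) | 0.55 | 15.8 | 1,591 |
| Optimum, approached by WeirMH as $\eta\to0$ | 0.25 | 2.25 | 24.75 |

**Regression models.** Suppose $U_i(\theta)=\phi_i(\langle\mathbf x_i,\theta\rangle)$ on $\mathbb R^d$, with $c_i=\operatorname{Lip}(\phi_i)\|\mathbf x_i\|$ and $M=\|\theta-\theta'\|$. The robust linear and logistic regressions in [1] have this form. Then
$$\sigma^2\le C\sum_i\frac{\Delta_i^2}{c_i}\le C\sum_ic_i\Big\langle\frac{\mathbf x_i}{\|\mathbf x_i\|},\theta'-\theta\Big\rangle^2 .$$
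For a spherically symmetric random walk proposal, this gives $\mathbf E\sigma^2\le\mathbf EL^2/d$. On these models the quadratic term of WeirMH is smaller by a further factor of $d$, with no tuning.

## 6 Conclusion and Future Work

We determined how the batch size of exact stateless minibatch MH depends on the gap ratio, the a priori bound and the variance. We also found the exact leading constant and showed that memory does not lower it.

Several questions remain. We proved the lower bound $R/6$ only for stateless methods. Our lower bounds let $N$ grow, so they do not describe the crossover to full batches. They also do not cover methods that use analytic information about the energies, such as the likelihood bounds of FlyMC [18]. Finally, we have not tested WeirMH empirically, and its lower-order term would need tuning for moderate $L$.

## References

[1] R. Zhang, A. F. Cooper, C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. NeurIPS, 2020. arXiv:2006.11677.

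[2] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, A. Doucet. Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. ICML, 2019.

[3] W. Yuan, G. Wang. Markov chain Monte Carlo without evaluating the target: an auxiliary variable approach. arXiv:2406.05242.

[4] E. Prado, C. Nemeth, C. Sherlock. Metropolis-Hastings with scalable subsampling. arXiv:2407.19602.

[5] F. B. Gonçalves, K. Łatuszyński, G. O. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. arXiv:1709.07710.

[6] S. Agrawal, D. Vats, K. Łatuszyński, G. O. Roberts. Optimal scaling of MCMC beyond Metropolis. arXiv:2104.02020.

[7] T. Stumpf-Fétizon, F. B. Gonçalves. Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438.

[8] J. E. Johndrow, N. S. Pillai, A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[9] M. Kac. A stochastic model related to the telegrapher's equation. Rocky Mountain J. Math., 1974.

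[10] J. Bierkens, P. Fearnhead, G. O. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. Ann. Statist., 2019.

[11] M. Huber. Optimal linear Bernoulli factories for small mean problems. arXiv:1507.00843.

[12] D. Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. Ann. Probab., 1976.

[13] J. F. C. Kingman. Some inequalities for the queue GI/G/1. Biometrika, 1962.

[14] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. J. R. Stat. Soc. B, 2024.

[15] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. Comm. Math. Phys., 1986.

[16] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. Ann. Math. Statist., 1947.

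[17] R. O'Donnell, R. Servedio. Learning monotone decision trees in polynomial time. SIAM J. Comput., 2007.

[18] D. Maclaurin, R. P. Adams. Firefly Monte Carlo: exact MCMC with subsets of data. UAI, 2014.

## A Proof of Theorem 1

The three lemmas below concern step 3 of Algorithm 2. There $|h|<L$, so $|Y|\le\ell=\eta b$.

**Lemma 1 (clocks).** *The rings of the $v$-clock form a Poisson process of some rate $p_v\le\ell$. There are $b_+,b_-\ge0$ with $b_++b_-=b$ such that the $v$-clock uses at most $\ell+b_v$ samples per unit time in expectation, and*
$$p_+-p_-=x,\qquad p_+b_-+p_-b_+\le\frac{\sigma^2}2,\qquad p_++p_-\le|x|+\frac{\sigma^2}b .$$

*Proof.* The rings are an independent thinning of the trials, which gives the first claim. If $Y\equiv0$, every trial ends in its first step and we take $b_\pm=b/2$. Otherwise the walk in a trial leaves $(0,b]$ almost surely.

The reservoir chain $Q\mapsto Q'=\min(b,\max(0,Q+Y))$ is Feller on $[0,b]$, so it has a stationary law. Let $Q$ have this law and be independent of $Y$. Then $b-Q$ is stationary for the reservoir fed by $-Y$. Put $b_+=\mathbf EQ$ and $b_-=b-\mathbf EQ$.

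*Rates.* Let $H(z)=\mathbf P(Q+z>b)$. Then $H=0$ on $(-\infty,0]$ and $H=1$ on $(b,\infty)$. For $0<z\le b$,
$$H(z)=\mathbf P(Q'>b-z)=\mathbf P(Q+Y>b-z)=\mathbf EH(z+Y).$$
By optional stopping, $H(z)$ is the probability that the walk of the $+$-clock, started at $z$, produces a ring. Hence
$$p_+=\int_0^\ell\mathbf P(Y>z)H(z)\,dz=\mathbf E(Q+Y-b)^+ .$$
The same argument for $-Y$ and $b-Q$ gives $p_-=\mathbf E(-Q-Y)^+$.

*Cost.* Let $f_n$ be $\ell$ times the sub-probability density of $z$, in a trial of the $+$-clock, just before the $(n+1)$-th increment is drawn. On $(0,b)$ we may take
$$f_0(z)=\mathbf P(Y>z),\qquad f_{n+1}(z)=\mathbf E\big[f_n(z-Y);\,0<z-Y<b\big].$$
For $0<z<b$, the function $F(z)=\mathbf P(Q>z)$ satisfies
$$F(z)=\mathbf EF(z-Y)\ge\mathbf P(Y>z)+\mathbf E\big[F(z-Y);\,0<z-Y<b\big].$$
Induction on the partial sums gives $\sum_nf_n\le F$. So the walks use at most $\int_0^bF=b_+$ samples per unit time, and the first steps of the trials use $\ell$. The $-$-clock is symmetric.

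*Moments.* Write $Q+Y=Q'+O$, where $O=(Q+Y-b)^+-(-Q-Y)^+$. Taking means gives $x=\mathbf EO=p_+-p_-$.

We have $Q'=b$ when $O>0$ and $Q'=0$ when $O<0$, so $\mathbf E[Q'O]=bp_+$. Squaring and using $\mathbf EQ'^2=\mathbf EQ^2$ gives
$$2xb_++\sigma^2+x^2=2bp_++\mathbf EO^2\ge2bp_++x^2 .$$
Therefore $p_+b_-+p_-b_+=bp_+-xb_+\le\sigma^2/2$.

It follows that $\min(p_+,p_-)\le\sigma^2/(2b)$. Since $p_++p_-=|x|+2\min(p_+,p_-)$, the last inequality holds too. ∎

Next consider the particle with no guard and a fixed barrier at $-s$, where $s>0$. Let $r_s$ be its rejection probability and $B_s$ its expected number of samples. Primes denote the same quantities for the reversed transition, which exchanges the two clocks.

**Lemma 2 (particle).**

(a) *$1-r_s=e^x(1-r'_s)$.*

(b) *If $x\ge0$, then $r_s\le\min\{1/(1+s),\,me^{-sx}\}$. For every $x$, $r_s\le|x|+\min(m,1/s)$.*

(c) *With $G(s)=2\ell+b+s\ell|x|+(1+2\eta)s\sigma^2/2$,*
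$$B_s\le G(s),\qquad\frac{B_s+e^xB_s'}{1+e^x}\le\frac{G(s)}2 .$$

*Proof.* Write $W=1+s$ and $r=r_s$. Let $t_v$ be the expected time spent at velocity $v$.

Any stretch of time $W$ without a ring forces an exit. So the exit time has a geometric tail, uniformly over $(p_+,p_-)\in[0,\ell]^2$. Coupling particles with nearby rates then shows that $r$ and $t_\pm$ are continuous in $(p_+,p_-)$. It therefore suffices to prove (a), (b), and (6) and (7) below, when $x=p_+-p_-\ne0$.

(a) Let $\xi_t$ and $v_t$ be the position and velocity. The generator is
$$g\mapsto v\,\partial_\xi g(\xi,v)+p_{-v}\big(g(\xi,-v)-g(\xi,v)\big).$$
It annihilates $g=p_{-v}e^{-x\xi}$, because $p_v-p_{-v}=vx$. Optional stopping gives $p_-=(1-r)p_-e^{-x}+rp_+e^{sx}$, that is,
$$r=\frac{p_-(e^x-1)}{p_+e^{Wx}-p_-},\qquad 1-r=e^x\,\frac{p_+e^{sx}-p_-}{p_+e^{Wx}-p_-}.\tag{4}$$
Exchanging $p_+$ with $p_-$ and negating $x$ shows that the last fraction equals $1-r'$.

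(b) Let $x>0$. The ratio $A=(e^{Wx}-1)/(e^x-1)$ satisfies $W\le A\le We^{sx}$. By (4), $r=p_-/\big(p_+A+x/(e^x-1)\big)$, and so
$$\frac{p_-e^{-sx}}{1+Wp_+}\le r\le\frac1W .\tag{5}$$
Moreover,
$$p_+e^{Wx}-p_-\ge e^{sx}\big(p_-(e^x-1)+xe^x\big)\ge e^{sx}(e^x-1)(p_-+1).$$
Hence $r\le e^{-sx}p_-/(1+p_-)\le me^{-sx}$. For $x<0$, part (a) gives $r\le|x|+r'$, and the bounds just proved apply to $r'$.

(c) The expected final position is $t_+-t_-=1-Wr$. The number of left turns minus the number of right turns is the indicator of rejection, so $p_-t_+-p_+t_-=r$. Solving these equations for both transitions gives
$$xt_v=p_v-(1+Wp_v)r,\qquad -xt'_{-v}=p_v-(1+Wp_v)r' .$$
By (a), $e^xr'-r=e^x-1$. Therefore
$$t_v+e^xt'_{-v}=\frac{e^x-1}x\,(1+sp_v).\tag{6}$$

We also claim that
$$t_v\le1+sp_v .\tag{7}$$
For $x<0$ this follows from (6). For $x>0$, the lower bound in (5) gives $xt_+\le p_+-p_-e^{-sx}\le x(1+sp_-)$. Since $p_+t_-\le p_-t_+$, we get $t_-\le t_+\le1+sp_-\le 1+sp_+$, which proves (7).

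Which clock is running at a given moment depends only on earlier trials. The compensation formula for marked Poisson processes and Lemma 1 thus give
$$B_s\le\sum_v(\ell+b_{-v})t_v,\qquad B_s'\le\sum_v(\ell+b_{-v})t'_{-v}.$$
Lemma 1 also gives
$$\sum_v(\ell+b_{-v})(1+sp_v)=2\ell+b+s\big(\ell(p_++p_-)+p_+b_-+p_-b_+\big)\le G(s).$$
The first claim now follows from (7). The second follows from (6) and $\frac{e^x-1}{x(e^x+1)}\le\frac12$. ∎

For the analysis, generate all the guard's marks and samples in advance. Let $\Lambda_\pm(s)$ be the products over the marks in $[-s,0]$, and define
$$D=w\wedge\inf\{s:\max(\Lambda_+(s),\Lambda_-(s))\ge K\}.$$
The guarded particle is then a particle with barrier $-D$. The depth $D$ is independent of the clocks, and its law is the same for $Y$ and $-Y$.

**Lemma 3 (guard).**

(a) *If $x\ge0$, then $\mathbf E[e^{-xD};D<w]\le2/K$.*

(b) *$\ell|x|\,\mathbf ED\le2b\log(3K/2)+2\eta w\sigma^2$.*

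(c) *The guard uses at most $\ell|x|\,\mathbf ED+2\ell\log(1+mw)$ samples in expectation.*

*Proof.* (a) The processes $\Lambda_\pm(s)e^{\mp\eta xs}$ are positive martingales. Hence $e^{-xs}(\Lambda_+(s)+\Lambda_-(s))$ is a supermartingale starting at $2$. Stopping it at $D$ gives the claim.

(b) Choose $v$ with $vx=|x|$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $|x|\le b/2$. Thus
$$\mathbf E\log(1+vY/b)\ge\frac{|x|}b-\frac{\sigma^2+x^2}{b^2}\ge\frac{|x|}{2b}-\frac{\sigma^2}{b^2}.$$
Also $\Lambda_v(D)\le3K/2$. Wald's identity at the bounded stopping time $D$ gives
$$\ell\,\mathbf ED\,\Big(\frac{|x|}{2b}-\frac{\sigma^2}{b^2}\Big)\le\log(3K/2).$$
Now use $D\le w$ and $\ell=\eta b$.

(c) Let $D_0$ be the greatest depth that a particle with no left barrier reaches before it hits $1$. It is independent of the guard, and $\mathbf P(D_0\ge s)=r_s$. The guard reads the marks down to depth $D\wedge D_0$. By Wald's identity and Lemma 2(b), their expected number is
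$$\ell\int_0^w\mathbf P(D\ge s)\,r_s\,ds\le\ell|x|\,\mathbf ED+\ell\int_0^w\min(m,1/s)\,ds .$$
Finally, $\min(m,1/s)\le2m/(1+ms)$. ∎

*Proof of Theorem 1.* Suppose first that $|h|\ge L$. In step 1 we have $x\ge0$, and the acceptance probability is $\kappa$. In step 2 we have $x\le0$, and the acceptance probability is $\kappa e^{h+L}e^{-(h+L-x)}=\kappa e^x$. So both directions accept with probability $\kappa(1\wedge e^x)$, at a cost of at most $2\kappa L\le3R$.

Now suppose $|h|<L$, and put $\alpha=\kappa/\kappa_2\le1$.

*Exactness and gap.* The acceptance probability is $\alpha(1-\mathbf Er_D)$. Averaging Lemma 2(a) over $D$ gives $a(\theta,\theta')=e^xa(\theta',\theta)$, which is detailed balance. For $x\ge0$, Lemmas 2(b) and 3(a) give
$$a(\theta,\theta')\ge\alpha\Big(1-\frac1{1+w}-\frac{2m}K\Big)\ge\alpha\kappa_2=\kappa .$$
For $x<0$, detailed balance then gives $a(\theta,\theta')\ge\kappa e^x$. Thus the Dirichlet form of WeirMH is at least $\kappa$ times that of MH, and so is its gap.

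*Batch size.* Let
$$\Gamma=2\ell+b+2\ell\log(1+mw)+4b\log(3K/2).$$
Average Lemma 2(c) over $D$ and add Lemma 3(c). The term $\ell|x|\mathbf ED$ appears with coefficient $2$ in $B/\alpha$ and coefficient $3/2$ in $\bar B/\alpha$. Lemma 3(b) then yields
$$B\le(1+10\eta)\frac{\alpha w\sigma^2}2+\alpha\Gamma,\qquad\bar B\le(1+14\eta)\frac{\alpha w\sigma^2}4+\alpha\Gamma .$$

We have $\kappa_2\ge(1-\eta)\kappa_1$, $\kappa_1\ge\eta$ and $1-\kappa_1=(1-\eta)(1-\kappa)$. Hence
$$\alpha w\le\frac{\kappa}{(1-\eta)^2(1-\kappa)},\qquad\alpha\le\frac\kappa{0.9\,\eta}.$$
For $\eta\le1/10$ we have $(1+14\eta)/(1-\eta)^2\le1+20\eta$, which gives the terms in $V$.

For the remainder, use $2\ell\le b/5$, $1+mw\le K$ and $\log(3K/2)\ge1$ to get $\Gamma\le5.4\,b\log(3K/2)$. Put $u=(1\wedge L)/(1-\kappa)$. Then $3K/2\le6\eta^{-2}(2+u)$, so
$$\log(3K/2)\le\log_2(12\eta^{-2})\log(2+u)\le1.03\,\eta^{-1}\log(2+u).$$
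Therefore $\alpha\Gamma\le12\kappa L\eta^{-2}\log(3K/2)\le13\eta^{-3}R$. ∎

## B Proof of Theorem 2

**Constructing an example.** For $e\in\{\pm1\}^N$ let $S(e)=\sum_ie_i$. Let $\nu$ be the uniform law on $\{e:|S(e)|\le N^{2/3}\}$. By Hoeffding's inequality, this set omits a fraction $\delta\le2\exp(-N^{1/3}/2)$ of the cube.

Take $\Theta=[-1,1]$. Call $[-1,0]$ the *hub* and $(0,1]$ the *rim*. From either part, propose a uniform point of the other, so that $h=0$.

Divide the rim into equal intervals, one for each label $(e,\zeta)$ with $e\in\operatorname{supp}\nu$ and $\zeta\in\{\pm1\}$. Set $U_i=0$ on the hub and $U_i=-\sigma e_i/N$ on the interval labeled $(e,\zeta)$. We regard $S$ and $\zeta$ as functions on $\Theta$ that vanish on the hub.

Let $c_i=1/N$. Let $M=L$ for hub-rim pairs and $M=2L$ for all other pairs, which are never proposed. Assumption 1 holds, and $|Y|=\sigma$ on every proposed transition.

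We need three facts about this problem. Put $\epsilon_N=\sigma N^{-1/3}$, so that $|\sum_iU_i|\le\epsilon_N$.

First, $\beta:=\pi(\text{rim})\to1/2$ as $N\to\infty$.

Second, by the symmetry of $\nu$,
$$\mu:=\mathbf E_\pi S=(1-\beta)\,\mathbf E_\nu\big[S\sinh(\sigma S/N)\big]\ge(1-\beta)\,\sigma\,\frac{\mathbf E_\nu S^2}N\ge(1-\beta)\,\sigma(1-N\delta).$$
Hence $\liminf_N\mu\ge\sigma/2$.

Third, $\gamma\ge e^{-2\epsilon_N}$. To see this, let $\lambda$ be the uniform law on $\Theta$ and let $\rho=d\pi/d\lambda$. If $X$ and $X'$ are independent uniform points of the hub and the rim, the Dirichlet form of MH at $f$ is at least
$$\rho_{\min}\cdot\tfrac12\mathbf E(f(X)-f(X'))^2\ge\rho_{\min}\operatorname{Var}_\lambda f\ge\frac{\rho_{\min}}{\rho_{\max}}\operatorname{Var}_\pi f .$$
So (2) holds with $\kappa\gamma$ replaced by $g:=\kappa e^{-2\epsilon_N}$.

**Occupation times.** Fix $N$ and run the method for $T$ steps. The labels $(e^j,\zeta_j)_{j\ge1}$ of successive rim proposals are i.i.d. and independent of the initial state and memory. Write $S_j=S(e^j)$.

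Let $J\le T$ be the number of rim proposals made. It equals the number of times $0\le t<T$ spent in the hub. Let $\omega_j$ be the number of times $1\le t\le T$ spent at the $j$-th rim proposal, so $\omega_j=0$ if that proposal is rejected. If the initial state is on the rim, let $\omega_0$ count the times spent there, and otherwise put $\omega_0=0$.

Let $\mathcal F$ be generated by the initial state and memory, the method's internal randomness, and the answers to its queries. Then $J$ and all the $\omega_j$ are $\mathcal F$-measurable.

The energies do not depend on $\zeta$, so the signs $\zeta_1,\zeta_2,\dots$ are independent of $\mathcal F$. Applying (2) to $f=\zeta$ gives
$$\mathbf E\sum_{j=0}^J\omega_j^2=\mathbf E\Big(\sum_{t=1}^T\zeta(\theta_t)\Big)^2\le(2/g-1)\beta T+o(T).$$
In particular $\mathbf E\omega_0=O(\sqrt T)$. Applying (2) to the indicator of the rim and to $S$ gives
$$\mathbf E\sum_{j=1}^J\omega_j=\beta T+o(T),\qquad\mathbf EJ=(1-\beta)T+o(T),\qquad\mathbf E\sum_{j=1}^J\omega_jS_j=\mu T+o(T).$$
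The event $\{J\ge j\}$ is independent of $e^j$, so $\mathbf E\sum_{j\le J}S_j=0$. With $\hat S_j=\mathbf E[S_j|\mathcal F]$, we obtain
$$\mathbf E\sum_{j=1}^J(\omega_j-1)\hat S_j=\mu T+o(T),\qquad\mathbf E\sum_{j=1}^J(\omega_j-1)^2\le\Big(\frac{2\beta}g+1-4\beta\Big)T+o(T).\tag{8}$$

**Bounding the information.** Let $n_j$ be the number of coordinates of $e^j$ that have been revealed, and let $A_j$ be their sum. Each query reveals at most one coordinate of one label, so $\sum_jn_j\le B_{1:T}$.

We claim that $|\hat S_j|\le|A_j|$. Given the initial data and internal randomness, a transcript occurs exactly when the coordinates it reveals have the values it records. Hence, given $\mathcal F$, we have $S_j=A_j+X$, where $X$ is a sum of $N-n_j$ fair signs conditioned on $|A_j+X|\le N^{2/3}$. By symmetry, suppose $A_j\ge0$.

- If a value $y>0$ of $X$ satisfies the constraint, so does $-y$. Hence $\hat S_j\le A_j$.
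- The binomial law is symmetric and unimodal, so $S_j=y$ is at least as likely as $S_j=-y$ for each $y>0$. Hence $\hat S_j\ge0$.

This proves the claim.

Now let $\mathbf E_0$ refer to the experiment in which $e^j$ alone is uniform on the whole cube. In that experiment we halt the method if its answers become inconsistent with $\nu$. The successively revealed coordinates of $e^j$ are then fair signs and $n_j\le N$, so $\mathbf E_0A_j^2=\mathbf E_0n_j$.

The true experiment is this one conditioned on an event of probability $1-\delta$. Therefore
$$\mathbf EA_j^2\le\frac{\mathbf E_0n_j}{1-\delta}\le\mathbf En_j+\frac{N\delta}{1-\delta}.$$
Summing over $j\le T$ gives
$$\mathbf E\sum_{j=1}^J\hat S_j^2\le\mathbf EB_{1:T}+\frac{TN\delta}{1-\delta}.\tag{9}$$

**Concluding the proof.** Apply the Cauchy-Schwarz inequality to the first sum in (8), and bound the two factors by (8) and (9). For large $N$ this gives
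$$\liminf_{T\to\infty}\frac{\mathbf EB_{1:T}}T\ge\frac{\mu^2}{2\beta/g+1-4\beta}-\frac{N\delta}{1-\delta}.$$
The right side does not depend on the method. As $N\to\infty$, its lower limit is at least
$$\frac{\sigma^2/4}{1/\kappa-1}=\frac{\kappa\sigma^2}{4(1-\kappa)}.$$
Choosing $N$ large enough proves the theorem. ∎

## C Proof of Theorem 3

The upper bound is Theorem 1. For the lower bounds, fix a $\kappa$-efficient stateless method. Let $\mathcal B$ be its supremum of $\bar B$ over transitions with $CM=L$ and variance at most $\sigma^2$.

We use only inputs with $h=0$, $c_i=1/N$ and $M=L$, and write $a(\Delta)$ and $B(\Delta)$ for the acceptance probability and cost. Every $\Delta\in[-L/N,L/N]^N$ arises from a two-state problem that proposes the other state with probability $1/2$.

On two states, stationarity is the same as detailed balance, and the gap is the sum of the two transition probabilities. Hence
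$$a(\Delta)=e^xa(-\Delta),\qquad a(\Delta)\ge\kappa\ \text{ whenever }x\ge0 .\tag{10}$$

**The variance term.** We may assume $\sigma>0$. Run the method from $\theta_0\sim\pi$ on the problem of Theorem 2. By (10) the chain is reversible, and its gap is at least $\kappa\gamma$, so it satisfies (2). Its cost per step is the mean of $\bar B$, which is at most $\mathcal B$. Thus $\mathcal B\ge V-\varepsilon$ for every $\varepsilon>0$.

**The linear term.** The input $\Delta=0$ has variance zero, and $\bar B=B(0)$ there. Let $\Delta^{(i)}$ equal $L/N$ in coordinate $i$ and zero elsewhere.

Run the method on $0$, $\Delta^{(i)}$ and $-\Delta^{(i)}$ with the same internal randomness. The three runs agree unless the run on $0$ queries $i$. By (10),
$$\mathbf P(\text{the run on }0\text{ queries }i)\ge a(\Delta^{(i)})-a(-\Delta^{(i)})\ge\kappa(1-e^{-L/N}).$$
Summing over $i$ and letting $N\to\infty$ gives
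$$\mathcal B\ge\kappa L .\tag{11}$$

**The logarithm.** Let $t=(1\wedge L)/2$ and take $\Delta_i=-t/N$ for all $i$. This input has variance zero and $x=-t$. By (10), its rejection probability $r$ is at least $1-e^{-t}\ge3t/4$.

Form $\tilde\Delta$ by replacing each coordinate with $L/N$, independently with probability $\rho=t/L\le1/2$. The sum of $\tilde\Delta$ has mean $\rho t>0$ and variance $O(1/N)$. By (10), the method rejects $\tilde\Delta$ with probability at most $1-\kappa+o(1)$ as $N\to\infty$.

A run on $\Delta$ that makes $n$ queries is unaffected by the replacement with probability at least $(1-\rho)^n\ge e^{-3\rho n/2}$. Jensen's inequality, conditionally on rejection, gives
$$1-\kappa+o(1)\ge\mathbf E\big[e^{-3\rho n/2};\text{ reject}\big]\ge r\exp\Big(-\frac{3\rho B(\Delta)}{2r}\Big).$$
With $u=(1\wedge L)/(1-\kappa)$, it follows that
$$B(\Delta)\ge\frac{2r}{3\rho}\log^+\frac r{1-\kappa+o(1)}\ge\frac L2\log^+\frac{3u}8-o(1).$$
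Since $x<0$, we have $\bar B\ge B(\Delta)/2$. Therefore
$$\mathcal B\ge\frac L4\log^+\frac{3u}8 .\tag{12}$$

Finally, $\log(2+u)\le\log(14/3)+\log^+(3u/8)$. By (11) and (12), $R\le(\log(14/3)+4)\mathcal B\le6\mathcal B$. ∎

## D Proof of Corollary 1

Put $y=L/(1-\kappa)$. For $\sigma=L$,
$$V=\kappa Ly/4,\qquad\kappa L\log2\le R\le\kappa L\log(2+y).$$
Hence $V+R=\Theta(\kappa L(1+y))$, and $V/R\ge y/(4\log(2+y))\to\infty$ as $y\to\infty$. Both claims follow from Theorem 3. ∎

## E Derivation of Equation (3)

TunaMH [1, Algorithm 2] includes index $i$ a Poisson number of times, with mean $\chi L^2c_i/C+(c_iM-\Delta_i)/2$, independently over $i$. Each inclusion adds
$$2\operatorname{artanh}\frac{\Delta_i}{c_iM(1+2\chi L)}$$
to the log acceptance ratio.

Take a two-state problem with $h=0$ and equal $c_i$. Let $\Delta_i=L/N$ for half of the indices and $\Delta_i=-L/N$ for the rest. Then $x=0$, so the gap ratio equals the acceptance probability. The log acceptance ratio is
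$$Z=(N_+-N_-)\log\Big(1+\frac1{\chi L}\Big),$$
where $N_+$ and $N_-$ are independent Poisson variables with means $\chi L^2/2$ and $(\chi L^2+L)/2$.

As $L\to\infty$ with $\chi$ fixed, $Z$ converges in law to a normal variable with mean $-1/(2\chi)$ and variance $1/\chi$. Hence
$$\mathbf E[1\wedge e^Z]\to2\Phi\Big(-\frac1{2\sqrt\chi}\Big).$$
This limit is at least $\kappa$ exactly when (3) holds. ∎
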